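# A Short Convergence Proof of the Parallel Relaxation Method for Quadratic Programs with Interval Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sugimoto, Fukushima and Ibaraki introduced a Jacobi-type method for strictly convex quadratic programs with interval constraints. They proved that it converges to the solution when the problem is feasible and the relaxation parameter is positive and below an explicit bound. Their proof passes through two auxiliary algorithms and a convergence theorem for matrix splitting methods.

We prove this theorem directly, for a larger range of the parameter, from one descent inequality and one passage to a subsequence. Unlike the classical proof for Uzawa's method, the argument does not use the existence of Lagrange multipliers. Under the same assumptions, a short supplement gives an eventual linear rate and convergence of the dual variables, without Farkas' lemma or Hoffman's error bound.

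**Key Words.** Quadratic programming, interval constraints, Jacobi method, row-action method, elementary convergence proof.

## 1 Introduction

The subject of this paper is the problem

$$
\begin{aligned} \text{minimize}\quad & \tfrac12 (x-x^0)^TQ(x-x^0)\\ \text{subject to}\quad & \gamma\le Ax\le\delta . \end{aligned} \tag{1}
$$

Here $Q$ is a symmetric positive definite matrix of order $n$, the $m\times n$ matrix $A$ has nonzero rows $a_1^T,\dots,a_m^T$, $x^0\in R^n$, and $\gamma,\delta\in R^m$ satisfy $\gamma\le\delta$. The rows may be linearly dependent, and the feasible set may have empty interior.

Row-action methods for such problems go back to Hildreth [8] and Bregman [1]. Herman and Lent [7] and Censor and Lent [2] treated each interval constraint with a single dual variable, and Iusem and De Pierro [10] gave a simultaneous method for one-sided constraints. The method of Sugimoto, Fukushima and Ibaraki [14] has both features. Their main result [14, Theorem 3.4] states that its iterates converge to the solution of (1) if (1) is feasible and the relaxation parameter satisfies (5) below. To prove it, they double the number of dual variables, identify the resulting algorithm with a variable matrix splitting for a linear complementarity problem, and verify the hypotheses of a theorem of Iusem [9].

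The method can also be read as a forward–backward iteration on the dual problem, of the kind studied by Tseng [16] and by Combettes, Dũng and Vũ [5]. The simplest earlier argument known to us comes from this reading. It is the classical proof for Uzawa's method [17], [4, Chapter 9], which shows that the distance to a Lagrange multiplier decreases. That proof rests on the multiplier theorem for linear constraints, and thus on Farkas' lemma or an equivalent result.

Our proof removes this prerequisite and keeps the calculation just as short. Its outline is the one used for sequential row-action methods and dual ascent [1, 2, 15], [3, Chapter 6]: a Lagrangian is monotone, and constraints that are inactive at a cluster point eventually carry no dual weight. We carry this out with one auxiliary vector, which lies between $\gamma$ and $\delta$ and is exactly complementary to the current dual vector. Vectors of this kind appear in Lent and Censor [12], in Tseng [16], and in the analysis of Dykstra's algorithm [6]. Our contribution is the short proof obtained by combining these ideas. The larger parameter range is the usual forward–backward range, and linear rates for closely related methods are due to Iusem and De Pierro [11] and Luo and Tseng [13].

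Section 2 recalls the method. Section 3 contains the proofs, none of which relies on a cited result. Section 4 compares them with earlier arguments, and Section 5 gives a summary.

## 2 Parallel Relaxation Method

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and put $\|v\|_Q^2=v^TQv$. For a relaxation parameter $\omega>0$, let

$$
H=(\alpha_{ij})=AQ^{-1}A^T,\qquad \alpha_i=\alpha_{ii}>0,\qquad W=\omega^{-1}\operatorname{diag}(\alpha_1,\dots,\alpha_m).
$$

The method of [14] is the following, with mid standing for the median.

**Algorithm 2.1.**

*Initialization:* Set $x^{(0)}:=x^0$ and $u^{(0)}:=0$.

*Iteration $k$:* (i) For $i=1,\dots,m$, compute

$$
\Gamma_i^{(k)}:=\frac{\gamma_i-a_i^Tx^{(k)}}{\alpha_i},\qquad
\Delta_i^{(k)}:=\frac{\delta_i-a_i^Tx^{(k)}}{\alpha_i},\qquad
c_i^{(k)}:=\operatorname{mid}\{u_i^{(k)},\,\omega\Gamma_i^{(k)},\,\omega\Delta_i^{(k)}\}.
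$$

(ii) Set

$$
u^{(k+1)}:=u^{(k)}-c^{(k)},\qquad x^{(k+1)}:=x^{(k)}+Q^{-1}A^Tc^{(k)}. \tag{2}
$$

The update (2) leaves $Qx^{(k)}+A^Tu^{(k)}$ unchanged, so

$$
Q(x^0-x^{(k)})=A^Tu^{(k)}\qquad\text{for all }k. \tag{3}
$$

Our condition on $\omega>0$ is that

$$
W-\tfrac12H\ \text{ is positive definite.} \tag{4}
$$

The condition in [14], with $1/0=\infty$, is

$$
0<\omega<\min_i\min\Big\{\frac1{\theta_i},\frac3{2+\theta_i}\Big\},\qquad\text{where }\ \theta_i=\frac2{\alpha_i}\sum_{j\ne i}|\alpha_{ij}|. \tag{5}
$$

Since $|c_ic_j|\le(c_i^2+c_j^2)/2$ and $H$ is symmetric, every $c\in R^m$ satisfies

$$
\langle c,(W-\tfrac12H)c\rangle\ \ge\ \sum_i\Big(\frac{\alpha_i}{\omega}-\frac12\sum_j|\alpha_{ij}|\Big)c_i^2\ =\ \sum_i\alpha_i\Big(\frac1\omega-\frac{2+\theta_i}{4}\Big)c_i^2 .
$$

Hence (4) holds whenever $0<\omega<\min_i 4/(2+\theta_i)$. In particular, (5) implies (4).

## 3 Convergence Theorems

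We first attach a vector $y^{(k)}$ to each dual iterate and use it to derive a descent inequality. We then show that every cluster point of $\{x^{(k)}\}$ solves (1), which proves the main theorem. The last subsection, on the dual variables, is a supplement that the main theorem does not need.

### 3.1 Basic Properties of Algorithm 2.1

Let $B=\{y\in R^m:\gamma\le y\le\delta\}$, and define

$$
y^{(k+1)}=Ax^{(k)}+Wc^{(k)},\qquad k\ge0. \tag{6}
$$

By (2),

$$
Ax^{(k+1)}-y^{(k+1)}=(H-W)c^{(k)}. \tag{7}
$$

**Lemma 3.1.** *For $k\ge1$, the vector $y^{(k)}$ belongs to $B$, with $y_i^{(k)}=\delta_i$ if $u_i^{(k)}>0$ and $y_i^{(k)}=\gamma_i$ if $u_i^{(k)}<0$. Consequently,*

$$
\langle u^{(k)},\,y^{(k)}-y\rangle\ge0\qquad\text{for all }y\in B. \tag{8}
$$

*Proof.* For $k\ge0$, the number $c_i^{(k)}$ is the point of $[\omega\Gamma_i^{(k)},\omega\Delta_i^{(k)}]$ nearest to $u_i^{(k)}$. It is therefore the right endpoint if $u_i^{(k+1)}=u_i^{(k)}-c_i^{(k)}$ is positive, and the left endpoint if $u_i^{(k+1)}$ is negative. The increasing map $t\mapsto a_i^Tx^{(k)}+\alpha_it/\omega$ takes this interval onto $[\gamma_i,\delta_i]$ and takes $c_i^{(k)}$ to $y_i^{(k+1)}$. This proves the first assertion, which makes every term of the inner product (8) nonnegative. $\square$

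For a feasible point $p$ of (1) and $k\ge1$, put

$$
E_k(p)=\tfrac12\|x^{(k)}-p\|_Q^2+\langle u^{(k)},\,y^{(k)}-Ap\rangle . \tag{9}
$$

Both terms are nonnegative, the second by (8).

**Lemma 3.2.** *Let $p$ be feasible and let (4) hold. If $\varepsilon>0$ is the least eigenvalue of $W-\frac12H$, then*

$$
E_{k+1}(p)\le E_k(p)-\varepsilon\|c^{(k)}\|^2,\qquad k\ge1. \tag{10}
$$

*Proof.* Write $c=c^{(k)}$. From step $k$ to step $k+1$, the first term of (9) changes by

$$
\langle c,\,Ax^{(k)}-Ap\rangle+\tfrac12\langle c,Hc\rangle,
$$

and the second changes by

$$
-\langle c,\,y^{(k+1)}-Ap\rangle-\langle u^{(k)},\,y^{(k)}-y^{(k+1)}\rangle .
$$

The last inner product is nonnegative by (8). By (6), the other three terms add up to $-\langle c,(W-\frac12H)c\rangle$. $\square$

### 3.2 Convergence of Algorithm 2.1

The following statement contains [14, Theorem 3.4].

**Theorem 3.1.** *Assume that (1) is feasible and that $\omega>0$ satisfies (4), as it does under (5). Then (1) has a unique solution, and the iterates $x^{(k)}$ of Algorithm 2.1 converge to it.*

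*Proof.* Fix a feasible $p$. Since $E_k(p)\ge\frac12\|x^{(k)}-p\|_Q^2$, inequality (10) shows that $\{x^{(k)}\}$ is bounded and $c^{(k)}\to0$.

Take any convergent subsequence of $\{x^{(k)}\}$, with limit $x^*$. Along it, $y^{(k)}\to Ax^*$ by (7), so $Ax^*\in B$. Far enough along it, $y_i^{(k)}$ differs from each endpoint of $[\gamma_i,\delta_i]$ that is not its limit $a_i^Tx^*$. But $y_i^{(k)}$ is an endpoint whenever $u_i^{(k)}\neq0$. Hence, for all large $k$ in the subsequence,

$$
y_i^{(k)}=a_i^Tx^*\qquad\text{whenever }u_i^{(k)}\ne0. \tag{11}
$$

For these $k$ and any feasible $x$, relations (3), (11) and (8) give

$$
\langle Q(x^0-x^{(k)}),\,x^*-x\rangle=\langle u^{(k)},\,Ax^*-Ax\rangle=\langle u^{(k)},\,y^{(k)}-Ax\rangle\ge0 .
$$

In the limit, $\langle Q(x^0-x^*),x^*-x\rangle\ge0$, that is,

$$
\|x^0-x\|_Q^2\ge\|x^0-x^*\|_Q^2+\|x^*-x\|_Q^2 .
$$

Thus $x^*$ is the unique solution of (1). The bounded sequence $\{x^{(k)}\}$ therefore has only one cluster point, and converges to it. $\square$

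**Remark.** Condition (4) is necessary for convergence for all $x^0$ and all feasible bounds $\gamma,\delta$. If it fails, then $Hv=\mu Wv$ for some $v\ne0$ and $\mu\ge2$. Take $\gamma=\delta=0$ and $x^0=Q^{-1}A^Tv$, which is nonzero because $Ax^0=\mu Wv$. Then $c^{(k)}=-W^{-1}Ax^{(k)}$, and $x^{(k)}=(1-\mu)^kx^0$ does not converge.

### 3.3 Convergence of the Dual Variables

The same relations also control the rate and the dual iterates. Inequality (12) below is the analogue of an inequality in [11] for Hildreth's method.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, let $x^*$ solve (1). There is $\rho\in(0,1)$ such that*

$$
\|x^{(k+1)}-x^*\|_Q\le\rho\,\|x^{(k)}-x^*\|_Q
$$

*for all sufficiently large $k$. Moreover, $\{u^{(k)}\}$ converges.*

*Proof.* Put $e_k=\|x^{(k)}-x^*\|_Q$. The whole sequence converges to $x^*$, so (11) holds for all large $k$. For these $k$ we have $E_k(x^*)=\frac12e_k^2$, and (10) becomes

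$$
e_{k+1}^2+2\varepsilon\|c^{(k)}\|^2\le e_k^2 . \tag{12}
$$

For $J\subseteq\{1,\dots,m\}$, let $L_J$ be the span of $\{Q^{-1}a_i:i\in J\}$, with $L_\emptyset=\{0\}$, and let $A_Jv=(a_i^Tv)_{i\in J}$. The map $A_J$ is injective on $L_J$, because $v=\sum_{i\in J}t_iQ^{-1}a_i$ satisfies $\|v\|_Q^2=\sum_{i\in J}t_i\,a_i^Tv$. There are finitely many sets $J$, so a single constant $\kappa$ satisfies

$$
\|v\|_Q\le\kappa\|A_Jv\|\qquad\text{for all }J\text{ and all }v\in L_J. \tag{13}
$$

Now let $J$ be the support of $u^{(k+1)}$. If $k$ is large enough, then $J$ is the support of $u^{(l)}$ for infinitely many $l$. For each such $l$, (3) gives $x^{(l)}\in x^0+L_J$. This affine subspace is closed, so it contains $x^*$, and therefore $x^{(k+1)}-x^*\in L_J$. By (11) and (7),

$$
A_J(x^{(k+1)}-x^*)=\big((H-W)c^{(k)}\big)_J .
$$

Hence (13) gives $e_{k+1}\le C\|c^{(k)}\|$ for all large $k$, with a constant $C>0$. Inserting this in (12) proves the first claim with $\rho=(1+2\varepsilon/C^2)^{-1/2}$.

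Inequality (12) also gives $\|c^{(k)}\|\le e_k/\sqrt{2\varepsilon}$ for large $k$. Thus $\sum_k\|c^{(k)}\|<\infty$, and $\{u^{(k)}\}$ converges. $\square$

It remains to express this in the variables of [14, Theorem 3.3]. The dual problem there is to minimize

$$
\phi(z)=\tfrac12\langle z^+-z^-,\,H(z^+-z^-)\rangle+\langle z^+,\,\delta-Ax^0\rangle+\langle z^-,\,Ax^0-\gamma\rangle \tag{14}
$$

over $z=(z^+,z^-)\ge0$. The associated iteration [14, Algorithm 3.1] starts at $z^{(0)}=0$ and maintains $x=x^0-Q^{-1}A^T(z^+-z^-)$. Write $t_+=\max\{t,0\}$, omit the indices $i$ and $k$, and mark new values by a hat. The update is then

$$
\begin{aligned}
\hat z^+&=(z^+-\omega\Delta)_+, & \hat z^-&=(z^-+\omega\Gamma+\hat z^+-z^+)_+ &&\text{if }z^+\ge z^-,\\
\hat z^-&=(z^-+\omega\Gamma)_+, & \hat z^+&=(z^+-\omega\Delta+\hat z^--z^-)_+ &&\text{otherwise.}
\end{aligned} \tag{15}
$$

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, the sequence $\{z^{(k)}\}$ defined by (15) converges to a minimizer of $\phi$ over $z\ge0$.*

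*Proof.* Suppose that $(z^+,z^-)=(u_+,(-u)_+)$. Since $\Gamma\le\Delta$, either line of (15) yields $\hat z^+=(u-\omega\Delta)_+$ and $\hat z^-=(\omega\Gamma-u)_+$. These are the positive and negative parts of $u-\operatorname{mid}\{u,\omega\Gamma,\omega\Delta\}$. By induction and (3), $z^{(k)}$ consists of the positive and negative parts of $u^{(k)}$. By Theorem 3.2 it has a limit $z^*\ge0$.

Passing to the limit in (3), we find $\nabla\phi(z^*)=(\delta-Ax^*,\,Ax^*-\gamma)\ge0$. Lemma 3.1 and $y^{(k)}\to Ax^*$ show that this gradient vanishes in each coordinate where $z^*$ is positive. By convexity, every $z\ge0$ satisfies

$$
\phi(z)\ge\phi(z^*)+\langle\nabla\phi(z^*),z-z^*\rangle\ge\phi(z^*). \qquad\square
$$

## 4 Comparison with Earlier Proofs

The proof in [14] needs two equivalences between algorithms and a diagonal dominance analysis of a $2m\times2m$ matrix, and it takes the convergence itself from [9]. None of these ingredients occurs in the proof of Theorem 3.1.

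The Uzawa argument is the more demanding comparison. Applied to Algorithm 2.1, it has four steps.

(a) Show that (1) has a solution $x^*$.

(b) Obtain a Lagrange multiplier $u^*$ from the multiplier theorem for linear constraints.

(c) Write the iteration as $u^{(k+1)}=S(u^{(k)}+W^{-1}Ax^{(k)})$, where $S$ is a coordinatewise soft threshold. Check that $S$ is nonexpansive and that $u^*=S(u^*+W^{-1}Ax^*)$.

(d) With $\mu$ the largest eigenvalue of $W^{-1}H$, derive and sum the inequality

$$
\|u^{(k+1)}-u^*\|_W^2\le\|u^{(k)}-u^*\|_W^2-(2-\mu)\|x^{(k)}-x^*\|_Q^2 .
$$

Lemmas 3.1 and 3.2 take about as much work as (c) and (d). The saving is in (a) and (b), because the quantity (9) is anchored at an arbitrary feasible point. Step (b) is the one substantial theorem in the list. Only feasibility is assumed, so neither Slater's condition nor linear independence is available, and one needs the closedness of finitely generated cones or an equivalent fact. In our proof this role is played by (11), which uses only that an interval has at most two endpoints.

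If the multiplier theorem is granted without proof, the two arguments have similar length. Ours is simpler in that it is complete at that length, using nothing beyond linear algebra and the Bolzano–Weierstrass theorem. The existence of a multiplier comes out as a consequence, in Theorem 3.3.

The row-action proofs in [1, 2, 3] are closest to ours in outline. They concern sequential methods and follow individual constraints through a sweep of corrections. Here all constraints and all three cases of the median are covered by (8). Both feasibility and complementarity at a cluster point then follow from Lemma 3.1 and the single identity (7).

## 5 Conclusion

For a feasible problem (1) and any relaxation parameter satisfying (4), convergence of Algorithm 2.1 follows from the sign relation (8), the descent inequality (10) and the observation (11). This covers the whole parameter range of [14]. Adding the fact that the dual iterates have only finitely many possible supports yields an eventual linear rate and the dual convergence theorem of [14].
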